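# Exact stability is impossible in dynamic network embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic network embedding is stable if nodes that behave identically are embedded identically in distribution, both within a snapshot and across time. Unfolded adjacency spectral embedding is known to be stable asymptotically. We ask how close any method can come to stability on a finite network. Either form of stability can be achieved exactly on its own, but we prove that the two together cannot. For dense networks with enough snapshots, the smallest worst-case violation in total variation, among methods that detect differences in behaviour of size $\varepsilon$, is of order $1/(n\varepsilon)$. If self-loops are observed, it is of order $1/(n\varepsilon)^2$. At the central limit scale, a bounded number of snapshots suffices and the rates are $n^{-1/2}$ and $n^{-1}$. For methods with a regular central limit theorem, these lower bounds already hold with two snapshots.

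## 1 Introduction

Suppose that $T$ undirected graphs are observed on the same $n$ nodes, and that each node is to be given a position in $\mathbb R^d$ at each time. Gallagher, Jones and Rubin-Delanchy [1] ask two things of such an embedding. Two nodes with the same behaviour at one time should have the same position and error distribution (*cross-sectional stability*). So should one node with the same behaviour at two times (*longitudinal stability*). They prove that unfolded adjacency spectral embedding (UASE) [2], which factorises $\mathbf A=(A^{(1)}|\cdots|A^{(T)})$, has both properties as $n\to\infty$.

The natural improvement is a guarantee that holds exactly, for every $n$ and all edge probabilities. Permutation tests and conformal prediction call for guarantees of this kind [3, 4]. Davis et al. [3] claimed one for every label-invariant embedding of the dilated unfolded matrix. Ezoe, Matsumoto and Hisano [5, Appendix C] found a gap in the argument and gave counterexamples. This leaves open whether some other method could succeed.

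We show that the obstruction lies in the problem itself. We define a *stability defect* $\delta$, which measures in total variation how far an embedding is from being stable, and we find its smallest possible order among embeddings of resolution $\varepsilon$. For dense networks with enough snapshots,

$$
\inf\delta\asymp\frac1{n\varepsilon}\quad\text{without self-loops},\qquad\qquad \inf\delta\asymp\frac1{(n\varepsilon)^2}\quad\text{with self-loops}.
$$

The lower bounds allow any dimension, any randomisation and unlimited computation. The upper bounds are attained by a smoothed form of unfolding. If only one kind of stability is required, the infimum is zero.

Section 2 shows the two sources of instability in simple cases. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Motivating example

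Divide the nodes into communities $K,L,I$ with $|K|=|L|=\lfloor n/3\rfloor$, and let $z$ equal $1,-1,0$ on them respectively. Take the edge probabilities

$$
Q^{(1)}_{ij}=\tfrac12+\tfrac14z_iz_j,\qquad Q^{(t)}_{ij}=\tfrac12\quad(t\ge2).\tag{1}
$$

As in the example of [1], communities that are distinct at time 1 have merged at time 2. Up to scale, the second coordinate of UASE approximates $\sum_kA^{(t)}_{ik}z_k$. At time 2 this sum has standard deviation of order $\sqrt n$. Its mean is $-z_i/2$, because node $i$ has no edge to itself. The *missing loop* thus leaves a trace of the old community, of relative size $n^{-1/2}$.

Now allow loops, let every probability be $1/2$, and embed each node by its degree. The degrees of $i$ and $j$ at time 1 have correlation $1/n$, through their *shared edge*. The degree of $i$ at time 2 is independent of the degree of $j$ at time 1. Seen from that reference point, node $i$ looks different at the two times, although its behaviour has not changed.

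Both effects look repairable. One could impute the diagonal, as in [6], or give each edge to just one of its endpoints. Our results show that, in the worst case, no repair improves either order of magnitude.

## 3 Theoretical background and results

A *network* $Q$ is a sequence of $T$ symmetric $n\times n$ matrices with entries in $[0,1]$. Given a sparsity factor $\rho\in(0,1]$, we observe symmetric matrices with

$$
A^{(t)}_{ij}\overset{\text{ind}}\sim\text{Bernoulli}\big(\rho Q^{(t)}_{ij}\big),\qquad i<j.
$$

In the *hollow* model, used in [1], the diagonal of $A^{(t)}$ is zero. In the *looped* model, used in [5], it is sampled like the other entries. Every $Q$ arises from a finite-rank dynamic latent position model by conditioning on the positions.

A *site* is a node–time pair $a=(i,t)$, also written $i_t$. Its *row* $Q_a$ is the $i$th row of $Q^{(t)}$, including the diagonal entry. Distinct sites with equal rows are *twins*; these correspond to the exchangeable positions of [1]. Twins are *cross-sectional* if they share a time and *longitudinal* if they share a node. An *embedding* is any randomised map from the observed graphs to points $Y_a\in\mathbb R^d$, one per site.

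**Definition 1.** The cross-sectional defect $\delta_{\rm cs}$ is the supremum of

$$
d_{\rm TV}\big(\mathrm{Law}_Q(Y_a,Y_c),\ \mathrm{Law}_Q(Y_b,Y_c)\big)
$$

over networks $Q$, cross-sectional twins $a,b$, and sites $c\notin\{a,b\}$. The longitudinal defect $\delta_{\rm long}$ is the same supremum over longitudinal twins. The *stability defect* is $\delta=\max(\delta_{\rm cs},\delta_{\rm long})$.

Twins are thus asked to look alike from any one other point. This is much weaker than asking that the law of the whole point cloud be unchanged by swapping them, so our lower bounds also apply to that requirement.

Some reference point is needed. Take any embedding, wrap it onto a very large sphere, and apply one uniformly random orthogonal matrix. Distances barely change, yet every pair $(Y_a,Y_b)$ becomes exchangeable, whether or not $a$ and $b$ are twins.

Our first result concerns embeddings that obey a central limit theorem. We use two local experiments, in which $\hat\theta_n$ may be any real function of two embedded points and $v>0$.

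- *Merger.* In (1), choose $i\in I$ uniformly and change $z_i$ to $h/\sqrt{n\rho}$. Let $c$ be a fixed site of $K$ at time 1. The embedding is *regular with variance $v$* if some sequence $\hat\theta_n(Y_{i_1},Y_c)$ converges in law to $N(h,v)$ for every fixed $h$.
- *Degree shift.* Choose $i\ne j$ uniformly. Let $\zeta_i=h/\sqrt{n\rho}$, $\zeta_j=h'/\sqrt{n\rho}$, and $\zeta=0$ elsewhere. Set $Q^{(1)}_{pq}=\frac12+\zeta_p+\zeta_q$ and $Q^{(t)}\equiv\frac12$ for $t\geq2$. The embedding is *regular with variance $v$* if some sequence $\hat\theta_n(Y_{i_1},Y_{j_1})$ converges in law to $N(h-h',v)$ for all fixed $h,h'$.

This is the usual notion of a regular estimator [7]. It is what Le Cam's third lemma yields from a linear expansion in the edges, such as the one derived for UASE in the proof of [1, Proposition 3].

**Theorem 2.** There is an absolute constant $\kappa>0$ such that the following holds whenever $T\ge2$ and $n\rho\to\infty$.

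1. In the hollow model, an embedding that is regular in the merger experiment has $\liminf\,\delta\sqrt{n/\rho}\ge\kappa/\sqrt v$.
2. In either model, an embedding that is regular in the degree-shift experiment has $\liminf\,\delta n/\rho\ge\kappa/v$.

If $\hat\theta_n$ in part 1 depends only on $Y_{i_1}$, the proof uses only the laws of single points. The bound then holds with $Y_c$ deleted from Definition 1.

An irregular method, such as one that rounds or clusters its output, might escape Theorem 2. To cover all methods, we assume only that different behaviours can be told apart. For a set $\mathcal S$ of sites, put

$$
D_{\mathcal S}(a,c)^2=\frac1{|\mathcal S|}\sum_{b\in\mathcal S}\Big(\frac{\langle Q_a-Q_c,\,Q_b\rangle}n\Big)^2.
$$

This is an $\ell^2$ version of the similarity distance of Lovász and Szegedy [8]. Two sites in the same snapshot are *$\varepsilon$-separated* if $D_{\mathcal S}\ge\varepsilon$ both when $\mathcal S$ is that snapshot and when $\mathcal S$ is the set of all sites.

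**Definition 3.** An embedding has *resolution $\varepsilon$* if there is a function $g:\mathbb R^d\times\mathbb R^d\to[0,1]$ with the following property. For every network and any two sites $a,c$ in the same snapshot, $\mathbb E\,g(Y_a,Y_c)\le1/10$ if they are twins, and $\mathbb E\,g(Y_a,Y_c)\ge9/10$ if they are $\varepsilon$-separated.

**Theorem 4.** There are absolute constants $\kappa,C_0>0$ such that the following holds. Suppose that $(n\rho)^{-1/2}\le\varepsilon\le\kappa$ and $T\ge C_0(n\rho\varepsilon^2)^8$. Then every embedding with resolution $\varepsilon$ satisfies

$$
\delta\ge\frac\kappa{n\varepsilon}\quad\text{in the hollow model},\qquad\qquad\delta\ge\frac\kappa{(n\varepsilon)^2}\quad\text{in the looped model}.
$$

When $\varepsilon$ is a constant multiple of $(n\rho)^{-1/2}$, the scale of the central limit theorem in [1], a bounded $T$ suffices. The theorem also covers the regime of fixed $n$ and $T\to\infty$, which [1] leaves aside. There, the defect at any fixed resolution in this range stays bounded away from zero.

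The bounds are attained by replacing the singular value decomposition in UASE with one step of a randomised range finder [9], and then adding noise.

> **Algorithm 1: smoothed unfolded embedding**
>
> **Input:** $A^{(1)},\dots,A^{(T)}$, dimension $d$, noise level $\sigma$.
> 1. Form $\mathbf A=(A^{(1)}|\cdots|A^{(T)})$ and set $N=nT$.
> 2. Draw independent $N\times d$ standard Gaussian matrices $G$ and $\Xi$.
>
> **Return** the rows of $Y=\mathbf A^\top\mathbf AG/(n\sqrt N)+\sigma\Xi$.

If the unfolded probability matrix has rank at most $d$, the noise-free output is almost surely an injective linear image of noise-free UASE. The next result needs no rank assumption.

**Theorem 5.** Let $\rho=1$ and $\sigma\ge n^{-1/2}$. For all $n$ and $T$, Algorithm 1 has resolution $C\sigma$. Its defect is at most $C/(n\sigma)$ in the hollow model and at most $C/(n\sigma)^2$ in the looped model. Here $C$ depends only on $d$.

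It is the combination of the two kinds of stability that causes the defect.

**Proposition 6.** Let $\rho=1$. In either model, for all $n$ and $T$, there is an embedding with resolution $C/\sqrt n$ and $\delta_{\rm cs}=0$. There is another with resolution $C/\sqrt n$ and $\delta_{\rm long}=0$.

Theorems 4 and 5, with $d=1$ and $\sigma=\varepsilon/C$, give the optimal rates.

**Corollary 7.** Let $\rho=1$, $C/\sqrt n\le\varepsilon\le\kappa$ and $T\ge C_0(n\varepsilon^2)^8$. Over embeddings with resolution $\varepsilon$, the infimum of $\delta$ is $\Theta(1/(n\varepsilon))$ in the hollow model and $\Theta(1/(n\varepsilon)^2)$ in the looped model.

## 4 Comparison

The table gives the best attainable defect for dense networks, when $\varepsilon$ is a large constant multiple of $n^{-1/2}$ and $T$ is at least a large constant.

| Stability required | Optimal method | Hollow | Looped |
|---|---|---|---|
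| Cross-sectional | Algorithm 1 on each snapshot separately | $0$ | $0$ |
| Longitudinal | Algorithm 1 after orienting the edges | $0$ | $0$ |
| Both | Algorithm 1 | $\Theta(n^{-1/2})$ | $\Theta(n^{-1})$ |

In [1], several procedures are seen to trade one kind of stability against the other, and UASE removes the conflict in the limit. The table shows that the conflict returns at finite $n$ for every procedure, and gives its size.

The closest negative result is [5, Appendix C], which gives counterexamples for dilated unfolding. It does not address other methods. Davis et al. [4] remark that the symmetry of an undirected snapshot breaks the independence of its columns, which is our shared-edge effect. Work on optimal estimation in random dot product graphs, such as [10], concerns accuracy alone.

Our proofs start from the classical fact that an expectation is affine in the bias of each coin observed. We move the influence of a single edge from twin to twin until it lands on a loop that is not observed, or on an edge that would have to be observed twice. Each move costs $O(\delta)$, and both kinds of twin are needed along the way.

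## 5 Conclusion

The asymptotic stability guarantee of [1] cannot be made exact by any regular method, or by any informative method once there are enough snapshots. Smoothed unfolding comes as close as possible, up to a constant factor.

The results have three limits. The defect is a worst case over networks, so faster rates are not excluded within one fixed model. The matching upper bounds are proved only for $\rho=1$. Finally, we have not optimised the exponent 8, and we do not know whether an irregular method with coarse resolution can be exactly stable when $T$ is bounded.

## A Appendix

Throughout, $C$ is an absolute constant that may change from line to line, and $x\approx y$ means $|x-y|\le C\delta$. We write $ik_t=ki_t$ for the entry $\{i,k\}$ at time $t$, and say that it *meets* the rows of $i_t$ and $k_t$. The derivative in entry $e$ is $\partial_e$. Derivatives are only taken at networks with entries in $[1/4,3/4]$.

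For a fixed function $g$ with values in $[0,1]$, let

$$
M_{a,c}(Q)=\mathbb E_Q\,g(Y_a,Y_c).
$$

This is affine in each entry of $Q$. We use two facts about it.

**Differentiating stability.** Replacing $a$ or $c$ by a cross-sectional or longitudinal twin, distinct from the other site, changes $M_{a,c}$ by at most $\delta$. Now shift a set of at most four entries by $x$, and a disjoint set of at most four entries by $y$. Any linear combination of the $M$'s becomes a polynomial in $(x,y)$ of bounded degree. If it is $O(\delta)$ for $|x|,|y|\le1/4$, then so are its coefficients, by equivalence of norms. We may therefore differentiate a stability relation along any such shift that preserves the twins involved.

**Scores.** For an observed entry $e$, let

$$
S_e=\frac{A_e-\rho Q_e}{Q_e(1-\rho Q_e)}.
$$

These variables are independent and centred, with $\mathbb ES_e^2\le16\rho$. Shifting the entries by $(x_e)$ has likelihood ratio $\prod_e(1+x_eS_e)$. Hence, for $e\neq f$,

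$$
\partial_eM_{a,c}=\mathbb E[g(Y_a,Y_c)S_e],\qquad\partial_e\partial_fM_{a,c}=\mathbb E[g(Y_a,Y_c)S_eS_f].\tag{2}
$$

### Two lemmas

**Lemma 8 (missing loop).** Work in the hollow model. Let $i,i^\circ,k,l$ be distinct nodes and let $s\ne t$. Suppose that $i_s,i^\circ_s,i_t,i^\circ_t,k_t,l_t$ all have the same row. Then, for any other site $c$,

$$
(\partial_{ik_s}-\partial_{il_s})\big(M_{i_s,c}-M_{i^\circ_s,c}\big)\approx0.
$$

*Proof.* For $p_\tau\in\{i_s,i_t,k_t,l_t\}$, put $H_{p_\tau}=M_{p_\tau,c}-M_{i^\circ_\tau,c}$. We only shift entries with both ends in $\{i,k,l\}$, so the rows of $i^\circ$ never change. If such an entry $e$ does not meet the row of $p_\tau$, cross-sectional stability gives $\partial_eH_{p_\tau}\approx0$. We discard these terms below.

Let $\{p,q,r\}=\{i,k,l\}$ and $\omega_{pq}=\partial_{pq_t}H_{p_t}$.

- Shifting $pq_t$ and $rq_t$ together keeps $p_t,r_t$ twins. Hence $\omega_{pq}\approx\omega_{rq}$.
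- Shifting $pq_t,pp_t,qq_t$ together keeps $p_t,q_t$ twins. The law of the data does not depend on the last two entries. Hence $\omega_{pq}\approx\omega_{qp}$.

It follows that $\omega_{ik}\approx\omega_{lk}\approx\omega_{kl}\approx\omega_{il}$. Finally, for $q\in\{k,l\}$, shifting $iq_s$ and $iq_t$ together preserves the longitudinal twins $i_s,i_t$ and $i^\circ_s,i^\circ_t$. So $\partial_{iq_s}H_{i_s}\approx\omega_{iq}$. ∎

**Lemma 9 (shared edge).** Work in either model. Let $i,i^\circ,l,j,j^\circ,k$ be distinct nodes, let $t\ne t'$, and let $s,s'$ be arbitrary times. Suppose that

- the sites $i_s,i^\circ_s$, and those of $i,i^\circ,l$ at times $t$ and $t'$, have a common row;
- the sites $j_{s'},j^\circ_{s'}$, and those of $j,j^\circ,k$ at times $t$ and $t'$, have a common row.

Then

$$
\partial_{ik_s}\partial_{jl_{s'}}\big(M_{i_s,j_{s'}}-M_{i^\circ_s,j_{s'}}-M_{i_s,j^\circ_{s'}}+M_{i^\circ_s,j^\circ_{s'}}\big)\approx0.
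$$

*Proof.* Let $a$ be one of the listed sites of $i$ or $l$, and $c$ one of the listed sites of $j$ or $k$. Let $a^\circ$ and $c^\circ$ be the sites of $i^\circ$ and $j^\circ$ at the respective times. Put

$$
H_{a,c}=M_{a,c}-M_{a^\circ,c}-M_{a,c^\circ}+M_{a^\circ,c^\circ},\qquad[a,c;e,f]=\partial_e\partial_fH_{a,c}.
$$

We only shift entries joining $\{i,l\}$ to $\{j,k\}$, so the rows of $i^\circ$ and $j^\circ$ never change. Two rules follow.

1. Replacing $a$ or $c$ by a cross-sectional or longitudinal twin from its own list changes $H_{a,c}$ by $O(\delta)$.
2. If the row of $a$ or of $c$ is unshifted, then $H_{a,c}\approx0$. Hence $[a,c;e,f]\approx0$ unless each of the two rows is met by $e$ or by $f$.

Start from $[i_s,j_{s'};ik_s,jl_{s'}]$. In each line of the table, the shifts preserve the indicated twins, so rule 1 applies. Take the mixed derivative in $x$ and $y$, and discard terms by rule 2. This shows that the previous quantity is within $O(\delta)$ of the one in the last column. In the third line, take instead half the second derivative in $x$, using $\partial_e^2=0$.

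| Shifted by $x$ | Shifted by $y$ | Twins used | Result |
|---|---|---|---|
| $\{ik_s,ik_t\}$ | $\{jl_{s'},jl_{t'}\}$ | $i_s\to i_t$, $j_{s'}\to j_{t'}$ | $[i_t,j_{t'};ik_t,jl_{t'}]$ |
| $\{ik_t,kl_t\}$ | $\{jl_{t'},kl_{t'}\}$ | $i_t\to l_t$, $j_{t'}\to k_{t'}$ | $[l_t,k_{t'};kl_t,kl_{t'}]$ |
| $\{kl_t,kl_{t'}\}$ | none | $k_{t'}\to k_t$ | $[l_t,k_t;kl_t,kl_{t'}]$ |
| $\{ij_t,ik_t,jl_t,kl_t\}$ | $\{kl_{t'}\}$ | $l_t\to i_t$, $k_t\to j_t$ | $[i_t,j_t;ij_t,kl_{t'}]$ |
| $\{ij_t,ij_{t'}\}$ | $\{kl_{t'}\}$ | $j_t\to j_{t'}$ | $0$ |

The last line gives zero because $\{ij_t,kl_{t'}\}$ misses the row of $j_{t'}$, while $\{ij_{t'},kl_{t'}\}$ misses the row of $i_t$. ∎

### Proof of Theorem 2

In either experiment, let $\beta_n$ be the expectation of $g$ as a function of the local parameters. The likelihood ratio formula and Cauchy–Schwarz show that $\beta_n$ is a polynomial with $|\beta_n|\le\exp\{C(|h|^2+|h'|^2)\}$ for complex arguments. By Montel's theorem and the identity theorem, pointwise convergence for real arguments implies convergence of derivatives at zero.

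*Part 1.* Take $g=\mathbf 1\{\hat\theta_n>0\}$. Then $\beta_n(h)\to\Phi(h/\sqrt v)$, so

$$
\beta_n'(0)=\frac1{4\sqrt{n\rho}}\,\mathbb E_i\sum_{k\in K\cup L}z_k\,\partial_{ik_1}M_{i_1,c}\longrightarrow\frac1{\sqrt{2\pi v}}.
$$

Draw $i^\circ$ uniformly from $I\setminus\{i\}$, and match the nodes of $K$ with those of $L$. By Lemma 8 with $s=1$ and $t=2$, replacing $M_{i_1,c}$ by $M_{i^\circ_1,c}$ changes the sum by at most $Cn\delta$.

Given $i^\circ$, the average over $i$ of $\sum_kz_kS_{ik_1}$ has $L^2$ norm at most $C\sqrt\rho$. By (2),

$$
|\beta_n'(0)|\le C\delta\sqrt{n/\rho}+C/\sqrt n.
$$

*Part 2.* Take $g=\{1+\cos(\hat\theta_n/\sqrt v)\}/2$. Then $\partial_h\partial_{h'}\beta_n(0,0)\to e^{-1/2}/(2v)$.

This derivative is $(n\rho)^{-1}$ times the average over $i,j$ of $\sum_{k,l}\partial_{ik_1}\partial_{jl_1}M_{i_1,j_1}$, with an extra factor 2 for each loop. Draw $i^\circ,j^\circ$ so that $(i,j,i^\circ,j^\circ)$ is a uniform quadruple of distinct nodes. There are $O(n)$ pairs $(k,l)$ for which the six nodes are not distinct. Distinct products of scores are orthogonal, so these pairs contribute at most $C\rho\sqrt n$ to the sum.

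For the remaining pairs, apply Lemma 9 with $s=s'=t=1$ and $t'=2$. At a total cost of $Cn^2\delta$, it replaces $M_{i_1,j_1}$ by three terms, each omitting $i_1$ or $j_1$.

Consider a term omitting $i_1$, and condition on $i^\circ,j,j^\circ$. By (2), averaging over $i$ gives the expectation of a fixed $[0,1]$-valued variable times

$$
\frac1{n-3}\sum_{i,k,l}S_{ik_1}S_{jl_1}.
$$

Each product occurs at most twice, so this has $L^2$ norm at most $C\rho\sqrt n$. A term omitting $j_1$ is treated in the same way. Hence

$$
|\partial_h\partial_{h'}\beta_n(0,0)|\le Cn\delta/\rho+C/\sqrt n.\qquad∎
$$

### Proof of Theorem 4

We move one row between two separated values in small steps. Extra snapshots supply the twins needed to apply the lemmas at every step.

Let $g$ be the test in Definition 3, and set

$$
\Lambda=n\rho\varepsilon^2\ge1,\quad\eta=100\varepsilon,\quad m=\lfloor n/10\rfloor,\quad R=\lceil T/2\rceil,\quad B=\min\{m,\lceil C_2\Lambda^3\rceil\}.
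$$

The constant $C_2$ is chosen in Step 2, and $C_0$ after it. Taking $\kappa\le1/400$ ensures $\eta\le1/4$ and $m\ge n/20$. Note also that $n\varepsilon\ge1$.

Choose disjoint node sets $K,L,I,J$ of size $m$, and $I^\circ,J^\circ$ of size $B+2$. Put $z=\mathbf 1_K-\mathbf 1_L$. Partition $K$ and $L$ into sets $K_\alpha,L_\alpha$, $\alpha\in[B]$, with $1\le|K_\alpha|=|L_\alpha|\le\lceil m/B\rceil$. We call $K_\alpha\cup L_\alpha$ *block $\alpha$*.

**Step 1: paths.** A *path* has an initial row $u^0$ and a final row $u^1$. Its intermediate row $w^\alpha$ equals $u^1$ on the blocks before $\alpha$, equals $u^0$ on the blocks after $\alpha$, and equals $1/2$ elsewhere.

- In the hollow model we use one path, with $u^0=\frac12-\eta z$ and $u^1=\frac12+\eta z$.
- In the looped model we use two. The first has $u^0\equiv\frac12$ and $u^1=\frac12+\eta\mathbf 1_K$. The second, marked by bars, has $\bar u^0\equiv\frac12$ and $\bar u^1=\frac12+\eta\mathbf 1_L$.

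For any of these paths, write $\Delta=u^1-u^0$. On block $\alpha$ we have $w^\alpha=u^0+\tau\Delta$, where $\tau=1/2$ in the hollow model and $\tau=0$ in the looped model. For an absolute constant $C_1$,

$$
16\rho\sum_{k\in\text{block }\alpha}\Delta_k^2\le\lambda:=C_1\Lambda/B.\tag{3}
$$

**Step 2: from differences to derivatives.** Let $\mu_w$ be the product of the laws Bernoulli$(\rho w_k)$ over $k\in K\cup L$. Define the signed measure

$$
\nu=\sum_{\alpha=1}^B\ \sum_{k\in\text{block }\alpha}\Delta_k\,\frac{\partial\mu_w}{\partial w_k}\Big|_{w=w^\alpha}.
$$

We claim that

$$
\|\mu_{u^1}-\mu_{u^0}-\nu\|_1\le1/20.\tag{4}
$$

Let $\pi^0_\alpha,\pi^1_\alpha$ be the laws of block $\alpha$ under $u^0,u^1$, and let $S_k$ be the scores at $u^0$. Telescoping over the blocks gives

$$
\mu_{u^1}-\mu_{u^0}-\nu=\sum_\alpha\pi^1_{<\alpha}\otimes(r_\alpha\pi^0_\alpha)\otimes\pi^0_{>\alpha},
$$

where, with all indices in block $\alpha$,

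$$
\begin{aligned}
r_\alpha&=\prod_k(1+\Delta_kS_k)-1-\sum_k\Delta_kS_k\prod_{k'\ne k}(1+\tau\Delta_{k'}S_{k'})\\
&=\sum_{|X|\ge2}\big(1-|X|\tau^{|X|-1}\big)\prod_{k\in X}\Delta_kS_k.
\end{aligned}
$$

If $B=m$, then $r_\alpha=0$. Indeed, either only one $\Delta_k$ in the block is non-zero, or two are and $\tau=1/2$.

Otherwise $B\ge C_2\Lambda^3$, and $\lambda\le1$ for large $C_2$. The coefficients $1-|X|\tau^{|X|-1}$ lie in $[0,1]$. By (3), $r_\alpha$ is centred under $\pi^0_\alpha$ with second moment at most $\sum_{j\ge2}\lambda^j/j!\le\lambda^2$. Also, $d\pi^1_\alpha/d\pi^0_\alpha$ has second moment at most $e^\lambda$.

Divide $[B]$ into at most $2B\lambda+1$ intervals of length at most $1/\lambda$. On an interval starting at $\gamma$, use the reference measure $\pi^1_{<\gamma}\otimes\pi^0_{\ge\gamma}$. Term $\alpha$ then has density $r_\alpha\prod_{\gamma\le\alpha'<\alpha}d\pi^1_{\alpha'}/d\pi^0_{\alpha'}$. These densities are martingale differences with second moments at most $e\lambda^2$, so their sum has $L^1$ norm at most $\sqrt{e\lambda}$. The total over all intervals is at most

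$$
(2C_1\Lambda+1)\sqrt{eC_1/(C_2\Lambda^2)},
$$

which proves (4) for large $C_2$.

**Step 3: the networks.** Entries not specified below, directly or by symmetry, equal $1/2$.

In each of the first $R$ snapshots, the $B+2$ nodes of $I^\circ$ have the rows $u^0,u^1,w^1,\dots,w^B$, in a fixed order. We call these nodes *markers*. Among the sites $I\times[R]$, choose uniformly at random one site $a=i_s$, the *mover*, and $B$ disjoint groups of $R-1$ other sites. Group $\alpha$ receives the row $w^\alpha$. The mover's row $w$ is a parameter.

*Hollow model.* In the first $R$ snapshots, give each pair $k,k'\in K\cup L$ the entry $\frac12+\frac14z_kz_{k'}$. For each $\alpha$, use one later snapshot in which every node of $I\cup I^\circ\cup K_\alpha\cup L_\alpha$ has the row $w^\alpha$. This is compatible with symmetry, since $w^\alpha=1/2$ on that set.

*Looped model.* Independently place the second path on $J$ and $J^\circ$ in the same way, with mover $c=j_{s'}$ and parameter $\bar w$. For each $(\alpha,\beta)$, use two later snapshots in which

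- every node of $I\cup I^\circ\cup L_\beta$ has the row $w^\alpha$;
- every node of $J\cup J^\circ\cup K_\alpha$ has the row $\bar w^\beta$.

This is compatible with symmetry, since both rows equal $1/2$ on both sets.

At most $2B^2\le\lfloor T/2\rfloor$ later snapshots are needed if $C_0$ is large. All entries lie in $[1/4,3/4]$.

The random placement hides the mover. Suppose $w=w^\alpha$, and put $U_a=\sum_{k\in\text{block }\alpha}\Delta_kS_{ik_s}$. Condition on the union of the mover with group $\alpha$, and on all other placements. This fixes $Q$ and leaves $a$ uniform over $R$ sites whose variables $U_a$ are independent. By (3),

$$
\|U_a\|_2\le\sqrt\lambda,\qquad\|\text{average of }U_a\text{ over }a\|_2\le\sqrt{\lambda/R}.\tag{5}
$$

The same holds for the second mover and its variable $\bar U_c$.

**Step 4: the hollow model.** Let $c$ be the marker for $u^0$ at time 1, and let $F(w)$ be the average of $M_{a,c}$ over placements. Only the mover's edges to $K\cup L$ have a law depending on $w$. Hence $F(w)=\int\Gamma\,d\mu_w$ for a function $\Gamma$ with values in $[0,1]$.

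Replacing $c$ by the same marker at time $s$ costs at most $\delta$. If $w=u^0$, that site is a twin of the mover. If $w=u^1$, the two are $\varepsilon$-separated. To see this, note that

$$
|\langle2\eta z,Q_b\rangle|/n=\eta m/n\ge\eta/20\qquad\text{for every }b\in(K\cup L)\times[R].
$$

These sites make up at least $1/20$ of snapshot $s$ and at least $1/20$ of all sites, and $\eta/20^{3/2}\geq\varepsilon$. So $F(u^1)-F(u^0)\ge4/5-2\delta$, and (4) gives

$$
\frac34-2\delta\le\int\Gamma\,d\nu=\sum_\alpha\mathbb E\sum_{k\in\text{block }\alpha}2\eta z_k\,\partial_{ik_s}M_{a,c}\Big|_{w=w^\alpha},
$$

where $\mathbb E$ averages over placements.

Fix $\alpha$, let $i^\circ$ be the marker for $w^\alpha$, and match $K_\alpha$ with $L_\alpha$. Apply Lemma 8, with $t$ the later snapshot for $\alpha$. It replaces $M_{a,c}$ by $M_{i^\circ_s,c}$ at a cost of $C\eta\delta$ per matched pair. Shifting $ik_s$ does not affect any marker's row. Longitudinal stability therefore replaces $i^\circ_s$ by $i^\circ_1$ at a cost of the same order.

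By (2), what remains is the expectation of $g(Y_{i^\circ_1},Y_c)U_a$. Given $Q$, the first factor does not depend on which site is the mover. By (5), this expectation is at most $\sqrt{\lambda/R}$. Therefore

$$
\frac34-2\delta\le Cn\eta\delta+B\sqrt{\lambda/R}\le Cn\varepsilon\delta+C\Lambda^2/\sqrt T.
$$

The last term is at most $1/4$ for large $C_0$. Since $n\varepsilon\ge1$, we obtain $\delta\ge\kappa/(n\varepsilon)$.

**Step 5: the looped model.** Now $a$ and $c$ are the two movers. The average of $M_{a,c}$ over placements is $F(w,\bar w)=\int\Gamma\,d(\mu_w\otimes\mu_{\bar w})$, again with $0\le\Gamma\le1$.

When both rows are endpoints of their paths, we can replace the movers by the corresponding markers at time 1, at a total cost of $4\delta$. The markers for $u^0$ and $\bar u^0$ are twins. All entries are at least $1/2$, so if exactly one of the rows is final, the markers are at distance $D_{\mathcal S}\ge\eta m/(2n)\ge\varepsilon$ for every $\mathcal S$. Using $F\le1$ at the fourth corner,

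$$
F(u^1,\bar u^0)+F(u^0,\bar u^1)-F(u^0,\bar u^0)-F(u^1,\bar u^1)\ge0.7-12\delta.
$$

By (4), the measure $(\mu_{u^1}-\mu_{u^0})\otimes(\mu_{\bar u^1}-\mu_{\bar u^0})$ is within $1/4$ of $\nu\otimes\bar\nu$ in $L^1$. Hence

$$
0.45-12\delta\le\bigg|\sum_{\alpha,\beta}\mathbb E\sum_{k\in K_\alpha,\ l\in L_\beta}\eta^2\,\partial_{ik_s}\partial_{jl_{s'}}M_{a,c}\Big|_{w=w^\alpha,\ \bar w=\bar w^\beta}\bigg|.
$$

Fix $(\alpha,\beta)$. Apply Lemma 9 with $i^\circ,j^\circ$ the markers for $w^\alpha,\bar w^\beta$, and with $t,t'$ the two later snapshots for $(\alpha,\beta)$. Then move the markers to time 1 as before. At a cost of $C\eta^2\delta$ per pair $(k,l)$, this replaces $M_{a,c}$ by

$$
M_{i^\circ_1,c}+M_{a,j^\circ_1}-M_{i^\circ_1,j^\circ_1}.
$$

After summing over $k$ and $l$, each of these three terms becomes an expectation of $g\,U_a\bar U_c$ in which $g$ omits at least one mover. Averaging over that mover and using (5) bounds it by $\lambda/\sqrt R$ in absolute value. Thus

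$$
0.45-12\delta\le Cn^2\eta^2\delta+3B^2\lambda/\sqrt R\le C(n\varepsilon)^2\delta+C\Lambda^4/\sqrt T.
$$

The last term is at most $1/4$ for large $C_0$, so $\delta\ge\kappa/(n\varepsilon)^2$. ∎

### Proof of Theorem 5

In this proof $C$ may depend on $d$. Put $W=\mathbf A^\top\mathbf A/n$.

**Resolution.** Suppose $a$ and $b$ belong to different nodes. Apart from two bounded terms, $nW_{ab}$ is a sum of independent bounded variables with means $Q_{ak}Q_{bk}$. Only a fraction $1/n$ of the sites $b$ share a node with $a$. Hence

$$
\frac1N\sum_b\mathbb E\Big(W_{ab}-\frac{\langle Q_a,Q_b\rangle}n\Big)^2\le\frac Cn.\tag{6}
$$

Let $\hat D^2=N^{-1}\sum_b(W_{ab}-W_{cb})^2$, and let $D=D_{\mathcal S}(a,c)$ with $\mathcal S$ the set of all sites. By (6) and the triangle inequality, $\mathbb E(\hat D-D)^2\le C\sigma^2$.

Given $\mathbf A$, the first coordinate of $Y_a-Y_c$ has law $N(0,\hat D^2+2\sigma^2)$. Let $g$ indicate that its absolute value exceeds $C'\sigma$. For large $C'$, Markov's inequality gives $\mathbb Eg\le1/10$ when $D=0$. When $D\ge C''\sigma$, splitting on the event $\hat D<D/2$ gives $1-\mathbb Eg\le4C/C''^2+2C'/C''$. This is at most $1/10$ for large $C''$.

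**Smoothness.** Fix twins $a,b$, a third site $c$, and any $g$ with values in $[0,1]$. Let $V$ be the $2\times N$ matrix formed by rows $a$ and $c$ of $W/\sqrt N$. Given $\mathbf A$, the $d$ coordinates of $(Y_a,Y_c)$ are independent centred Gaussian pairs with covariance $\Sigma=\Sigma(V)=\sigma^2\mathrm{Id}+VV^\top$. Let $\psi(V)$ be the conditional expectation of $g(Y_a,Y_c)$.

At the identity matrix, the first two derivatives of a Gaussian density in its covariance have bounded $L^1$ norm. Whitening, the chain rule and $\|\Sigma^{-1/2}V\|_{\rm op}\le1$ therefore give

$$
\begin{aligned}
|\psi'(V)[\Delta]|&\le C\|\Delta\|/\sigma,\\
|\psi''(V)[\Delta,\Delta']|&\le C\sigma^{-2}\big(\|\Delta\|\,\|\Sigma^{-1/2}V\Delta'^\top\|+\|\Delta\Delta'^\top\|\big),
\end{aligned}\tag{7}
$$

where $\|\cdot\|$ is the Frobenius norm. Changing one entry of $\mathbf A$ changes each entry of $V$ by at most $1/(n\sqrt N)$, and so changes $V$ by at most $\sqrt2/n$.

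**Decoupling.** Form $\tilde{\mathbf A}$ by replacing columns $a$ and $b$ with fresh independent Bernoulli vectors of mean $Q_a=Q_b$, including their diagonal entries. Its law is invariant under swapping these columns, and Algorithm 1 is equivariant in law under column permutations. So $(Y_a,Y_c)$ and $(Y_b,Y_c)$ have the same law on input $\tilde{\mathbf A}$. It suffices to bound the change in $\mathbb E\psi(V)$ between $\mathbf A$ and $\tilde{\mathbf A}$, since the same bound applies with $a$ and $b$ interchanged.

In the hollow model, first fill in the two diagonal entries. By (7), this costs at most $C/(n\sigma)$. In the looped model this step is not needed.

There remain at most $2n$ disjoint pairs of equal entries of $\mathbf A$ to make independent. Each consists of an entry $e$ in row $k$ of a column $i_t\in\{a,b\}$, with $k\ne i$, and its mirror image $e'$ in row $i$ of column $y=k_t$.

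Let each pair, independently, be equal with probability $\tau$ and independent otherwise. The derivative of $\mathbb E\psi(V)$ in $\tau$ is a sum over pairs. The term for a pair is $Q_e(1-Q_e)$ times the expected mixed difference of $\psi$ in its two entries.

The two entries lie in different rows of $\mathbf A$, so $V=V_0+\mathbf A_e\Delta+\mathbf A_{e'}\Delta'$, where $V_0,\Delta,\Delta'$ depend only on the other entries. The mixed difference is therefore an average of $\psi''(V')[\Delta,\Delta']$ over matrices $V'$ whose entries are within $2/(n\sqrt N)$ of those of $V$.

At most four pairs have $y\in\{a,c\}$. By (7), each contributes at most $C/(n\sigma)^2$.

For every other pair, $\Delta'$ is supported on column $y$. Put $\ell_y(V)=\|\Sigma(V)^{-1/2}V_y\|$, where $V_y$ is that column of $V$. Then (7) gives

$$
|\psi''(V')[\Delta,\Delta']|\le\frac C{(n\sigma)^2}\Big(\frac{\ell_y(V')}{\sqrt N}+\frac1N\Big).
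$$

Since $\|V'-V\|\le3\sigma$, we have $\Sigma(V)\preceq19\,\Sigma(V')$. It follows that $\ell_y(V')\le C(\ell_y(V)+N^{-1/2})$.

Finally, $\sum_y\ell_y(V)^2=\operatorname{tr}(\Sigma^{-1}VV^\top)\le2$, and each $y$ occurs for at most two pairs. By Cauchy–Schwarz, these pairs contribute at most

$$
\frac{C}{(n\sigma)^2}\Big(\sqrt{\frac nN}+\frac nN\Big)\le\frac C{(n\sigma)^2}.
$$

Integrating over $\tau\in[0,1]$ proves the bound for the looped model. Adding the cost of the diagonal, and using $n\sigma\ge1$, proves it for the hollow model. ∎

### Proof of Proposition 6

Take $d=1$ and $\sigma=n^{-1/2}$.

For the first embedding, run Algorithm 1 independently on each snapshot. The resolution follows from Theorem 5 with $T=1$. Transposing two cross-sectional twins preserves the law of their snapshot. The algorithm is equivariant in law under this relabelling, and the other snapshots are independent of that one. Hence $\delta_{\rm cs}=0$.

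For the second, orient each pair of nodes by an independent fair coin, using the same orientation at all times. In column $i_t$ of $\mathbf A$, replace entry $k$ by $2A^{(t)}_{ki}$ if $k\to i$, and by zero otherwise. Run Algorithm 1 on this matrix.

For sites $a,b$ of different nodes, the terms of $nW_{ab}$ are still bounded. Apart from two of them, they are independent with means $Q_{ak}Q_{bk}$. So (6) holds, and the resolution bound follows as before.

Given the orientation, no edge appears in two columns. The columns are thus independent, and those of longitudinal twins have the same law. Column equivariance gives $\delta_{\rm long}=0$. ∎
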